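# The Exact Bit Cost of Reproducing Distributed SGD: When Dynamic Quantization Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamically quantized SGD spends more bits on later gradients. Under such a schedule, obtaining the last SGD iterate to $n$ binary digits costs order $n^2$ bits, although the answer has only order $n$ bits. We ask whether a better protocol can avoid this cost, and we determine the optimum, including its leading constant. For $W\ge2$ workers, dimension $d$, a long enough horizon, and every smooth strongly convex problem satisfying a rank condition, the cost is $(1+o(1))Wdn^2/(2\gamma)$, where $-\gamma$ is the top Lyapunov exponent of SGD. Element-wise gradient quantization with a linearly increasing bit width attains it. The lower bound covers all randomized interactive protocols and every constant success probability. The rank condition holds for ridge and regularized logistic regression at every batch size of at least two. At batch size one, transmitting half of the digits of the data can be cheaper by a factor of up to two, and we find the exact cost there as well.

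## I. Introduction

Strongly convex SGD forgets old errors geometrically, so recent gradients matter most to its last iterate. Yan, Huang, Lan and Song [1] turn this into a bit allocation rule, DQ-SGD. They separate the error of SGD itself from the error added by quantization, and they minimize communication subject to a bound on the latter. When gradient norms stay of constant order, their solution is a ramp: the bit width grows linearly toward the last step.

To reproduce the last iterate within $2^{-n}$, the ramp needs both height and length of order $n$. Its area is therefore quadratic in the length of the answer. This could be an artifact of quantizing each gradient separately. Error feedback, vector quantization, local steps and extra interaction all lie outside the optimization in [1]. Indeed, a single worker could run SGD alone and send $O(n)$ bits.

This paper asks whether the area under the ramp is a cost of the quantizer or a cost of distributed SGD itself. Our contributions are as follows.

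- We show that, with at least two workers and nondegenerate samples, every protocol pays the quadratic cost. The leading constant is determined for each fixed problem instance.
- We prove that a ramp of element-wise quantizers is asymptotically optimal among all protocols under a rank condition. Its optimal slope is given by the top Lyapunov exponent.
- We give a two-round protocol that beats this ramp whenever a sample has fewer than $2d$ coordinates. Together, the two protocols are optimal for ridge and logistic regression at every batch size.
- We prove a communication lower bound for twice differentiable functions that remains sharp when the number of variables grows with the precision and the variables have exponentially different influence.

## II. Related Work

The quantizer in [1] is that of QSGD [2]. Wang and Mahoney [3] recently obtained matching risk bounds and precision schedules for SGD with stochastically rounded features. The allocations in [1] and [3] are optimized within a prescribed rounding mechanism.

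Lower bounds for general protocols concern finding an approximate minimizer [4], [5], [6]. For a fixed dimension and number of workers, these bounds grow linearly in the number of accuracy bits. Lin, Kostina and Hassibi [7] come closest to our goal, since their differential quantization steers a quantized method along its unquantized trajectory. For deterministic gradient descent with one worker, a constant rate per step suffices. To our knowledge, neither a superlinear lower bound nor the exact cost was known for reproducing an SGD iterate.

Our proofs use several earlier ideas. Abelson [8] bounded the number of real-valued smooth messages by the rank of a mixed Hessian. Hörmander's estimate for oscillatory integral operators [9] uses the same matrix, with constants that depend on the dimension and the phase. The proof of Lemma 2 borrows from quantum information the encoding of a function in a phase [10], the reading of its gradient by a Fourier transform [11], and a dimension count [12]. Sending quantized data followed by a correction appears in [13], and doubling accuracy by a linear correction is familiar from adjoint methods [14]. What we add is a multiscale form of these lower-bound arguments and an analysis of the mixed Hessian of an entire SGD run.

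## III. Problem Formulation

There are $W\ge2$ workers and a server. Worker $i$ holds samples $\xi_0^i,\dots,\xi_{T-1}^i$ drawn from a distribution $D_i$ on $\Xi=[-1,1]^m$. All samples are independent, and a sample may be a whole minibatch. The objective is $F(x)=\frac1W\sum_i\mathbb E_{\xi\sim D_i}l(x;\xi)$ for $x\in\mathbb R^d$. From a fixed $x_0$, unquantized SGD computes

$$x_{t+1}=x_t-\frac{\eta}{W}\sum_{i=1}^W\nabla l(x_t;\xi_t^i).\tag{1}$$

A *protocol* proceeds in moves. At each move the server either asks one worker for a bit or stops and outputs $\hat x$. All parties see the previous bits and shared randomness, and each worker knows all its own samples in advance. As in [1], only the workers' bits are charged.

For $\beta\in(0,1)$, the **Iterate Reproduction Problem** is to find

$$C_\beta(n,T)=\min\Big\{\text{worst-case number of bits}:\ \Pr\big[\|\hat x-x_T\|\le2^{-n}\big]\ge\beta\Big\}.\tag{2}$$

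The probability is over the samples and the shared randomness.

This criterion extends the quantization error of [1] to arbitrary protocols. If $l$ is quadratic in $x$ and the gradient quantizer is unbiased, then $\mathbb E[\hat x\mid\text{samples}]=x_T$, and so

$$\mathbb EF(\hat x)-\mathbb EF(x_T)=\tfrac12\,\mathbb E\big[(\hat x-x_T)^\top\nabla^2F\,(\hat x-x_T)\big].\tag{3}$$

Logarithms are binary. The instance $(l,D_i,d,m,W,\eta,x_0)$ is fixed, $n\to\infty$, and all estimates are uniform in $T$. Implied constants may depend on the instance.

## IV. Optimal Dynamic Quantization

### A. Sensitivity of the Last Iterate

**Assumption 1 (Smoothness and strong convexity).** The loss $l$ is $C^4$ in $(x,\xi)$, and $0\prec\mu I\preceq\nabla^2l(x;\xi)\preceq LI$ on $\mathbb R^d\times\Xi$. The learning rate satisfies $0<\eta<1/L$.

**Assumption 2 (Continuous samples).** Each $D_i$ has a Lipschitz density on $\Xi$.

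Each update is a contraction with factor $\rho=1-\eta\mu$. Fix a closed ball $\mathcal X\ni x_0$ that every update maps into itself, even after an added error of norm at most one. Let $G$ bound $\|\nabla l\|$ on $\mathcal X\times\Xi$. Define

$$J_t=I-\frac\eta W\sum_i\nabla^2l(x_t;\xi_t^i),\qquad M_{t,s}=J_{t-1}\cdots J_s,\qquad M_{s,s}=I.$$

Starting (1) ever further in the past gives a stationary ergodic run, whose quantities we mark with a tilde. The Furstenberg–Kesten theorem [15] states that the normalized log-norm of a stationary ergodic product of bounded matrices converges almost surely to a constant. We may therefore define

$$\gamma=-\lim_{t\to\infty}\tfrac1t\log\|\tilde M_{t,0}\|\in\big[-\log(1-\eta\mu),\,-\log(1-\eta L)\big].$$

The influence of step $t$, the ramp, and its area are

$$w_t=2^{-\gamma(T-t)},\qquad n_t=\big(n-\gamma(T-t)\big)^+,\qquad\Lambda=\sum_{t=0}^{T-1}n_t.$$

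Counting the area by horizontal slices gives

$$\Lambda=\int_0^n\min\{T,y/\gamma\}\,dy+O(n).\tag{4}$$

In particular, $\Lambda=n^2/(2\gamma)+O(n)$ when $T\ge n/\gamma$.

Long horizons reduce to short ones. Let $T_n=\lceil2n/\log(1/\rho)\rceil$. If $T>T_n$, restarting from $x_0$ at step $T-T_n$ changes $x_T$ by $O(4^{-n})$. A protocol can thus ignore the earlier samples. Conversely, a protocol for horizon $T$ solves the problem with horizon $T_n$ if the earlier samples are drawn from shared randomness. Either reduction loses at most one bit of accuracy and changes $\Lambda$ by $O(n)$. In the lemmas and algorithms we therefore assume $T\le3n/\log(1/\rho)$.

**Lemma 1 (Sensitivity).** Fix $\epsilon>0$ and let $K=2^{\epsilon n}$. With probability $1-o(1)$ the array of samples is *typical*, meaning that the following hold at every array in $\Xi^{WT}$ within sup-distance $1/K$ of it.

1. For all $0\le s\le t\le T$, we have $K^{-1}\le2^{\gamma(t-s)}\|M_{t,s}\|\le K$.
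2. Every partial derivative of $x_T$ of order at most three that involves a sample of step $t$ has norm at most $K^6w_t$.

The proof is in Appendix A.

### B. Two Protocols

The first protocol is DQ-SGD with slope $\gamma$ and the fixed scale $G$ in place of the gradient norm.

> **Algorithm 1 (Gradient ramp).** Set $\hat x_0=x_0$. For $t=0,\dots,T-1$:
> 1. Let $b_t=\lceil n_t+4\epsilon n\rceil$.
> 2. Worker $i$ rounds each coordinate of $\nabla l(\hat x_t;\xi_t^i)$ without bias to an adjacent multiple of $G/(2^{b_t-1}-1)$, and sends it in $b_t$ bits.
> 3. The server applies (1) with the rounded gradients.
>
> Output $\hat x_T$.

The second protocol treats $x_T$ as a known function of the samples.

> **Algorithm 2 (Half-precision samples).**
> 1. Each worker sends each coordinate of its step-$t$ sample, uniformly quantized to $\lceil n_t/2+4\epsilon n\rceil$ bits. Let $\bar\xi$ be the array of interval midpoints.
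> 2. Worker $i$ computes the vector $\sum_t\frac{\partial x_T}{\partial\xi_t^i}(\bar\xi)\,(\xi_t^i-\bar\xi_t^i)$ and sends it with error at most $2^{-n}/(2W)$.
>
> Output $x_T(\bar\xi)$ plus the $W$ corrections.

**Theorem 1 (Upper bounds).** Under Assumptions 1 and 2, for each fixed $\epsilon>0$, both algorithms have error at most $2^{-n}$ with probability $1-o(1)$. Algorithm 1 uses $Wd\Lambda+O(\epsilon n^2+n)$ bits. Algorithm 2 uses $\frac12Wm\Lambda+O(\epsilon n^2+n)$ bits.

The proof is in Appendix B.

### C. A Matching Lower Bound

A sample affects the run in two ways. Its gradient moves the iterate, and its Hessian changes how earlier moves propagate. Both effects appear in the $2d\times m$ matrix

$$A(x,p,\xi)=\begin{pmatrix}\partial_\xi\nabla l(x;\xi)\\ \partial_\xi\big[\nabla^2l(x;\xi)\,p\big]\end{pmatrix}.$$

**Assumption 3 (Nondegeneracy).** One of the following holds.

- **(a)** For every $x$ and unit vector $p$, the matrix $A$ has rank $2d$ for almost every $\xi$.
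- **(b)** We have $m=d$, and for every $x$ and unit vector $p$, both square blocks of $A$ are invertible for almost every $\xi$.
- **(c)** The loss is $l(x;a,y)=\frac12(a^\top x-y)^2+\frac\mu2\|x\|^2$, with $m=d+1$.
- **(d)** The loss is $l(x;\xi)=F_0(x)+\xi^\top x$, and for every unit vector $p$, the matrix $\nabla^3F_0(x)[p]$ is invertible for almost every $x$.

Write $\nu=\min\{2d,m\}$. In the four cases it equals $2d$, $d$, $d+1$ and $d$.

**Theorem 2 (Exact communication cost).** Under Assumptions 1–3, for every $\beta\in(0,1)$ and uniformly over all $T\ge1$,

$$C_\beta(n,T)=\frac{W\nu}{2}\,\Lambda+o(n^2).\tag{5}$$

Moreover, fix $\sigma>0$ and two distinct workers. Uniformly over protocols, the probability that $\|\hat x-x_T\|\le2^{-n}$ while these two together send at most $\nu\Lambda-\sigma n^2$ bits is $o(1)$.

Thus, as $\epsilon\to0$, Algorithm 1 is optimal in case (a), and Algorithm 2 is optimal in the other cases. The proof combines two lemmas. The first says that communication requirements at different scales add up.

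**Lemma 2 (Multiscale lower bound).** Let $U,V\subset\mathbb R^N$ be cubes of side $r$. Let $\Phi\in C^2(U\times V)$ be real-valued, with mixed Hessian $\mathbf H=(\partial_{u_i}\partial_{v_j}\Phi)$. Let $\delta>0$ and $0<\theta<1/4$. For $k=1,\dots,q$, take a finite nonempty set $Z_k\subset\mathbb Z^{N_k}$ and matrices $\mathbf L_k\in\mathbb R^{N_k\times N}$ and $\mathbf R_k\in\mathbb R^{N\times N_k}$. Suppose that, for all $k$, all $z\in Z=\prod_jZ_j$ and all $(u,v)$,

$$\Big\|\mathbf L_k\mathbf H(u,v)\sum_{j\ge k}\mathbf R_jz_j-z_k\Big\|\le\theta,\qquad\sum_j\|\mathbf R_jz_j\|\le\frac{\theta r}N,\qquad\delta\|\mathbf L_k\|_F\le\frac{\theta^3r}N.\tag{6}$$

If two workers hold independent uniform $u\in U$ and $v\in V$, then any $C$-bit protocol outputs $\Phi(u,v)$ within $\delta$ with probability at most

$$21q\theta+2\sqrt{2^C/|Z|}.$$

To apply it, let $u,v\in\mathbb R^{mT}$ be the samples of workers 1 and 2. For a fixed unit vector $e$, put

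$$\Phi=e^\top x_T,\qquad p_t=M_{T,t}^\top e,\qquad\mathbf D=\operatorname{diag}\big(\|p_{t+1}\|I_m\big)_{t=0}^{T-1}.$$

Let $\Pi_\tau$ keep the coordinates of steps $t\ge\tau$. The second lemma finds about $\nu$ well-conditioned directions per step.

**Lemma 3 (Mixed Hessian of SGD).** Under Assumptions 1–3, fix $\epsilon>0$ and let $K=2^{\epsilon n}$. With probability $1-o(1)$, for every $0\le\tau\le T$ there is a subspace $V_\tau\subset\mathbb R^{mT}$ such that

$$\dim V_\tau\ge\nu(T-\tau)-O(\epsilon n),\qquad\|\Pi_\tau\mathbf D^{-1}\mathbf H\dot v\|\ge K^{-1}\|\dot v\|\quad\text{for all }\dot v\in V_\tau.$$

Lemmas 2 and 3 and Theorem 2 are proved in Appendices C, D and E.

## V. Discussions

### A. The Role of the Batch Size

Consider minibatch losses

$$l(x;\xi)=\frac1B\sum_{j=1}^B\varphi(a_j^\top x,y_j)+\frac\mu2\|x\|^2.$$

Ridge regression has $\varphi(s,y)=\frac12(s-y)^2$ and $m=B(d+1)$. Logistic regression has $\varphi(s)=\ln(1+e^{-s})$ and $m=Bd$, with the label absorbed into the sign of $a_j$.

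**Theorem 3 (Standard models).** Suppose Assumptions 1 and 2 hold and $T\ge n/\gamma$. Then $C_\beta(n,T)=(d_*+o(1))\,Wn^2/(2\gamma)$, with $d_*$ as follows.

| Model | $d_*$ | Optimal protocol |
|---|---|---|
| Ridge or logistic regression, $B\ge2$ | $d$ | Algorithm 1 |
| Ridge regression, $B=1$ | $(d+1)/2$ | Algorithm 2 |
| Logistic regression, $B=1$ | $d/2$ | Algorithm 2 |
| $l=\frac\mu2\lVert x\rVert^2+\sqrt{1+\lVert x\rVert^2}+\xi^\top x$ | $d/2$ | Algorithm 2 |

The proof is in Appendix F.

### B. The Slope of the Schedule

The ramp in [1] has slope $\frac12\log(1/\alpha)$, where $\alpha=1-2\mu\eta+L\mu\eta^2$. With the constants of Assumption 1, we have $\alpha\ge\rho^2\ge4^{-\gamma}$. In case (a), Theorem 2 shows that the linear shape is optimal once $\alpha$ is replaced by $4^{-\gamma}$ and steps long before the ramp are skipped.

Only the slowest contraction rate enters (5). Even if other directions contract much faster, allocating bits unevenly among directions cannot improve the leading term.

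### C. Quadratic Objectives

Some nondegeneracy is necessary. If $l(x;\xi)=\frac12x^\top Hx+\xi^\top x$ with a fixed matrix $H$, then $x_T$ is affine in the samples. Each worker can send its entire contribution in $O(n)$ bits. Tightness of an error bound on such a model, of the kind studied in [1], therefore does not imply that the communication is necessary.

Ridge regression has random Hessians, and there the lower bound also applies to the loss. Consider any protocol with $\mathbb E[\hat x\mid\text{samples}]=x_T$ whose expected loss exceeds that of SGD by at most $\epsilon_{\mathcal Q}$. By (3) and Markov's inequality, it has error at most $2^{-n}$ with probability $1-o(1)$, where

$$n=\big\lfloor\tfrac12\log(1/\epsilon_{\mathcal Q})-\log\log(1/\epsilon_{\mathcal Q})\big\rfloor.$$

For $B\ge2$ and $T\ge n/\gamma$, Theorem 2 shows that its expected cost is at least

$$(1-o(1))\,\frac{Wd}{8\gamma}\log^2\frac1{\epsilon_{\mathcal Q}}.$$

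### D. Scope

These are high-precision results for fixed $d$, $W$ and $\eta$. We give no rate for the $o(n^2)$ term and make no claim about bit widths used in practice. The samples must be fresh and continuously distributed. The lower bound concerns reproducing SGD, so it does not restrict an algorithm that only seeks some point of small loss.

## VI. Conclusion

Reproducing the last iterate of nondegenerate distributed SGD requires a number of bits quadratic in the precision. The leading constant is set by the top Lyapunov exponent and by the smaller of the model dimension and half the sample dimension. For ridge and logistic regression with at least two examples per batch, no protocol improves on the leading cost of a linear schedule of scalar gradient quantizers.

## Appendix A: Proof of Lemma 1

Throughout the appendices $n$ is large, so $K$ exceeds any fixed polynomial in $n$.

*Stationary products.* Since $(1-\eta L)I\preceq J_t\preceq I$, moving an endpoint of a product by one step changes its log-norm by $O(1)$. Fix $\theta>0$ and take a time grid of spacing $\lceil\theta n\rceil$. It has boundedly many pairs of points. By stationarity, the definition of $\gamma$ applies to each pair, and rounding to the grid costs $O(\theta n)$. Since $\theta$ is arbitrary,

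$$\max_{0\le s\le t\le T}\big|\log\|\tilde M_{t,s}\|+\gamma(t-s)\big|=o(n)\tag{7}$$

with probability $1-o(1)$.

*Nearby runs.* Drive the stationary run with the actual samples, and assume (7). Consider a run from $x_0$ with any array within distance $1/K$. Contraction gives $\|x_t-\tilde x_t\|=O(\rho^t+1/K)$. For $t\ge\theta n$, it follows that $\|J_t-\tilde J_t\|\le2^{-cn}$, where $c=c(\theta,\epsilon)>0$.

For $s\ge\theta n$, expand $M_{t,s}$ in these differences. A term with $j$ differences contains $j+1$ stationary products. Hence

$$\|M_{t,s}-\tilde M_{t,s}\|\le2^{-\gamma(t-s)+o(n)}\big[(1+2^{-cn+o(n)})^T-1\big]\le2^{-\gamma(t-s)-cn+o(n)}.$$

So (7) also holds for $M_{t,s}$ when $s\ge\theta n$. The first $\theta n$ steps change a log-norm by $O(\theta n)$. Choosing $\theta$ small relative to $\epsilon$ proves part 1.

*Derivatives.* Let $\partial$ be a partial derivative of order $j\le3$ whose earliest variable belongs to step $s$. We show by induction on $j$ that $\|\partial x_t\|\le\Gamma_j2^{-\gamma(t-s)}$ for $t>s$, with suitable $\Gamma_j\ge1$.

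The chain rule gives $\partial x_{t+1}=J_t\partial x_t+f_t$. Here $f_t$ is a sum of boundedly many terms, each a bounded derivative of the update map applied to lower-order derivatives of $x_t$. We have $f_t=0$ for $t<s$ and $f_s=O(1)$. For $t>s$, every term has a factor differentiated in the earliest variable, and this factor supplies the decay $2^{-\gamma(t-s)}$. For $j=1$ there are no such terms.

Summing $\partial x_t=\sum_{k<t}M_{t,k+1}f_k$ and using part 1, we may take

$$\Gamma_1=O(K),\qquad\Gamma_2=O(nK\Gamma_1^2)=O(nK^3),\qquad\Gamma_3=O\big(nK(\Gamma_1\Gamma_2+\Gamma_1^3)\big)=O(n^2K^5).$$

All three are at most $K^6$. Since $w_t$ increases with $t$, part 2 follows. ∎

## Appendix B: Proof of Theorem 1

Assume that the samples are typical.

For Algorithm 1, let $\Delta_t=\hat x_t-x_t$. Both runs stay in $\mathcal X$, and Taylor's theorem gives

$$\Delta_{t+1}=J_t\Delta_t+O\big(\|\Delta_t\|^2+K^{-4}2^{-n_t}\big).$$

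We claim that $\|\Delta_t\|\le K^{-2}2^{-n_t}$. Suppose this holds before time $t$. Since $n_t\le n_s+\gamma(t-s)$ for $s\le t$,

$$\|\Delta_t\|\le\sum_{s<t}K2^{-\gamma(t-s-1)}\,O(K^{-4}2^{-n_s})=O(nK^{-3})\,2^{-n_t}.$$

This proves the claim, and $n_T=n$ gives the required accuracy. The cost is $Wd\sum_tb_t$.

For Algorithm 2, each coordinate at step $t$ has error at most $K^{-4}2^{-n_t/2}$, so Lemma 1 applies along the segment from $\bar\xi$ to $\xi$. A second derivative involving steps $s$ and $t$ is at most $K^6\sqrt{w_sw_t}$. Since $w_t2^{-n_t}\le2^{-n}$, the remainder of the first-order expansion at $\bar\xi$ is at most

$$O(1)\sum_{s,t}K^{-2}\sqrt{w_s2^{-n_s}\,w_t2^{-n_t}}=O(n^2K^{-2})\,2^{-n}\le2^{-n-1}.$$

Rounding the corrections adds at most $2^{-n-1}$. Because $\|M_{t,s}\|\le1$ for every array, each correction has norm $O(n)$ and takes $O(n)$ bits. The first round gives the stated main term. ∎

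## Appendix C: Proof of Lemma 2

*Changing the input law.* Put $h=\theta r/N$. Draw $u^0$ and $v^0$ uniformly from $U$ and $V$ with a margin $h$ removed from every face. Define

$$\chi(u)=\prod_{j=1}^N\sqrt{2/h}\,\cos\frac{\pi(u_j-u_j^0)}h$$

on $u^0+[-h/2,h/2]^N$, and let $\chi=0$ elsewhere. Draw $u$ with density $\chi^2$. Independently draw $z$ uniformly from $Z$, and set $v=v_{z,q}$, where $v_{z,k}=v^0+\sum_{j\le k}\mathbf R_jz_j$.

Given the shifts $u-u^0$ and $v-v^0$, each input is uniform on a subcube of relative volume at least $1-2\theta$. The new law is therefore within total variation $4\theta$ of uniform.

Now fix $u^0$, $v^0$ and the protocol's randomness, and let $\hat\Phi$ be its output. Direct integration gives $\|\chi\|_2=1$ and $\|\mathbf L_k\nabla\chi\|_2=\pi\|\mathbf L_k\|_F/h$.

*Separating one scale.* Fix $|\lambda|\ge\theta/\delta$. Extend $\Phi$ by zero for $u\notin U$, and put $\psi_z=e^{\mathrm i\lambda\Phi(\cdot,v_{z,q})}\chi$. Define an orthogonal projection $P_{z,k}$ on $L^2(\mathbb R^N)$ in three steps:

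1. Multiply by $e^{-\mathrm i\lambda\Phi(\cdot,v_{z,k-1})}$.
2. Restrict the Fourier transform to $\{\omega:\|\mathbf L_k\omega/\lambda-z_k\|<1/2\}$.
3. Undo the multiplication.

This projection depends only on $z_1,\dots,z_k$. For fixed $z_1,\dots,z_{k-1}$, distinct values of $z_k$ give disjoint frequency sets, and hence mutually orthogonal projections.

Let $\Psi=\Phi(\cdot,v_{z,q})-\Phi(\cdot,v_{z,k-1})$ and $f=e^{\mathrm i\lambda\Psi}\chi\in H^1(\mathbb R^N)$. Integrating the first condition of (6) along the segment from $v_{z,k-1}$ to $v_{z,q}$ gives $\|\mathbf L_k\nabla\Psi-z_k\|\le\theta$ on $U$. With the third condition,

$$\Big\|\frac{\mathbf L_k\nabla f}{\mathrm i\lambda}-z_kf\Big\|_2\le\theta+\frac{\pi\|\mathbf L_k\|_F}{|\lambda|h}\le(1+\pi)\theta.$$

Plancherel's theorem now yields $\|(I-P_{z,k})\psi_z\|_2\le2(1+\pi)\theta\le9\theta$.

*Combining the scales.* Put $\phi_z=P_{z,1}\cdots P_{z,q}\psi_z$. Telescoping gives $\|\phi_z-\psi_z\|_2\le9q\theta$. For any $g\in L^2$, summing first over $z_q$, then over $z_{q-1}$, and so on, gives

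$$\sum_z|\langle g,\phi_z\rangle|^2\le\sum_z\|P_{z,q}\cdots P_{z,1}g\|_2^2\le\|g\|_2^2.\tag{8}$$

The transcripts partition $U\times V$ into at most $2^C$ rectangles $U_j\times V_j$, and $\hat\Phi$ is constant on each. Every unit vector $e^{\mathrm i\lambda\hat\Phi(\cdot,v)}\chi$ therefore lies in $\mathcal S=\operatorname{span}\{1_{U_j}\chi\}$, which has dimension at most $2^C$. Applying (8) to an orthonormal basis of $\mathcal S$ gives $\sum_z\|P_{\mathcal S}\phi_z\|_2^2\le2^C$. Consequently,

$$\big|\mathbb E\,e^{\mathrm i\lambda(\Phi-\hat\Phi)}\big|\le\mathbb E_z\|P_{\mathcal S}\psi_z\|_2\le9q\theta+\sqrt{2^C/|Z|}.$$

Finally, average over $\lambda\sim\mathcal N(0,\delta^{-2})$. The event $|\lambda|<\theta/\delta$ has probability at most $\theta$, so

$$e^{-1/2}\Pr\big[|\Phi-\hat\Phi|\le\delta\big]\le\mathbb E\,e^{-(\Phi-\hat\Phi)^2/(2\delta^2)}\le10q\theta+\sqrt{2^C/|Z|}.$$

Averaging over the fixed quantities and adding the total variation $4\theta$ proves the lemma. ∎

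## Appendix D: Proof of Lemma 3

*Linearized equations.* Write $\kappa=\eta/W$, $\hat p_t=p_t/\|p_t\|$ and $A_t^i=A(x_t,\hat p_{t+1},\xi_t^i)$. Perturb worker 2's samples in a direction $\dot v=(\dot v_t)$. Let $X_t$ be the derivative of $x_t$, and let $Y_t$ be the derivative of $p_t$ divided by $\|p_t\|$. Let $o_t$ be the $t$-th block of $\mathbf D^{-1}\mathbf H\dot v$.

The gradient of $\Phi$ in $\xi_t^1$ is $-\kappa\nabla_\xi[p_{t+1}^\top\nabla l(x_t;\xi)]$ at $\xi=\xi_t^1$, with $p_{t+1}$ held fixed. Differentiating in the direction $\dot v$ gives

$$o_t=-\kappa\,(A_t^1)^\top\begin{pmatrix}Y_{t+1}\\X_t\end{pmatrix}.\tag{9}$$

Differentiating (1) and $p_t=J_tp_{t+1}$ gives

$$\begin{pmatrix}X_{t+1}-J_tX_t\\s_tY_t-J_tY_{t+1}-Q_tX_t\end{pmatrix}=-\kappa A_t^2\dot v_t,\tag{10}$$

where $s_t=\|p_t\|/\|p_{t+1}\|\le1$ and $Q_t=-\kappa\sum_i\nabla^3l(x_t;\xi_t^i)[\hat p_{t+1}]$. All coefficients are bounded, as is $J_t^{-1}$. Thus

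$$\|X_{t+1}\|+\|Y_{t+1}\|=O\big(\|X_t\|+\|Y_t\|+\|\dot v_t\|\big).\tag{11}$$

Call a step $t\le T-2$ *$c$-regular* if there is a $\nu$-dimensional subspace $E_t\subset\mathbb R^m$ such that every direction with $\dot v_t\in E_t$ satisfies

$$\|\dot v_t\|\le c\big(\|X_t\|+\|Y_t\|+\|o_t\|+\|o_{t+1}\|\big).\tag{12}$$

**Claim.** The probability that a step $t\le T-2$ is not $c$-regular tends to zero as $c\to\infty$, uniformly in $t$ and $T$.

We call a quantity *controlled* if its norm is bounded by the right side of (12), with $c$ depending only on the instance and a threshold $\theta>0$. Except in case (a), we take $E_t=\mathbb R^m$.

*Cases (a) and (b).* In case (a), let $\varsigma(x,p,\xi)$ be the $2d$-th singular value of $A$. In case (b), let it be the smaller of the least singular values of the two blocks. Suppose that $\varsigma>\theta$ for $A_t^1$, $A_{t+1}^1$ and $A_t^2$.

In case (a), equation (9) at steps $t$ and $t+1$ controls $Y_{t+1}$ and $X_{t+1}$. Then (10) controls $\dot v_t$ in the row space $E_t$ of $A_t^2$. In case (b), equation (9) controls $Y_{t+1}$, and the lower block of (10) controls $\dot v_t$.

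It remains to bound the probability of a small $\varsigma$. Define

$$\omega(\theta)=\sup_{x\in\mathcal X,\ \|p\|=1}\operatorname{vol}\{\xi\in\Xi:\varsigma(x,p,\xi)\le\theta\}.$$

Then $\omega(\theta)\to0$ as $\theta\to0$. Otherwise there are $(x^{(k)},p^{(k)})\to(x,p)$ and $\theta_k\to0$ whose sets have volume bounded below. Their limit superior has positive volume and lies in $\{\varsigma(x,p,\cdot)=0\}$, contrary to Assumption 3.

Some care is needed because $\hat p_{t+1}$ depends on $\xi_t^1$. Condition on all samples except $\xi_t^1$ and $\xi_t^2$. Then $x_t$ is fixed, and $\hat p_{t+1}=P(g^1+g^2)$ for some function $P$, where $g^i=\nabla l(x_t;\xi_t^i)$.

Fix $\theta'>0$. Outside a set of volume $\omega(\theta')$, the $d$-th singular value of $\partial_\xi\nabla l(x_t;\xi)$ exceeds $\theta'$. Divide $\Xi$ into sufficiently small cubes, of a size depending only on $\theta'$. Consider a cube containing a point where that singular value exceeds $\theta'$. By the Cauchy–Binet formula and the bounded second derivatives, there are $d$ coordinates in which the gradient is injective on the cube, with Jacobian determinant bounded away from zero, for every value of the remaining coordinates. By a change of variables, the law of $g^2$ is the sum of a measure of mass $O(\omega(\theta'))$ and a measure with density at most $c(\theta')$.

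Substituting $z=g^1+g^2$, the probability that $\varsigma\le\theta$ for $A_t^1$ is at most

$$O(\omega(\theta'))+c(\theta')\int_{\|z\|\le2G}D_1\{\xi:\varsigma(x_t,P(z),\xi)\le\theta\}\,dz=O\big(\omega(\theta')+c(\theta')\,\omega(\theta)\big).$$

Let $\theta\to0$ and then $\theta'\to0$. The other two matrices are treated in the same way.

*Case (c).* Let $\zeta=a^\top x-y$. Describe a sample direction by $(\dot a,\dot\zeta)$, where $\dot\zeta=x^\top\dot a-\dot y$. This change of coordinates and its inverse are bounded on $\mathcal X$. In these coordinates,

$$A\begin{pmatrix}\dot a\\\dot\zeta\end{pmatrix}=\begin{pmatrix}\zeta\dot a+\dot\zeta a\\(a^\top p)\dot a+(p^\top\dot a)a\end{pmatrix},\qquad A^\top\begin{pmatrix}Y\\X\end{pmatrix}=\begin{pmatrix}\zeta Y+(a^\top p)X+(a^\top X)p\\a^\top Y\end{pmatrix}.$$

Suppose that the four numbers

$$\zeta_t^1,\qquad(a_{t+1}^1)^\top\hat p_{t+2},\qquad(a_t^2)^\top\hat p_{t+1},\qquad(a_{t+1}^1)^\top a_t^2$$

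exceed $\theta$ in absolute value. We use them in order.

1. Equation (9) at step $t$ controls $Y_{t+1}$.
2. In (9) at step $t+1$, take the inner product of the upper block with $a$ and subtract $\zeta$ times the lower block. The result is $2(a^\top p)(a^\top X)$ up to the factor $-\kappa$. This controls $(a_{t+1}^1)^\top X_{t+1}$.
3. The lower block of (10) controls $(a^\top p)\dot a+(p^\top\dot a)a$ for worker 2. Its inner product with $p$ controls $p^\top\dot a$, and hence $\dot a$ is controlled.
4. The inner product of the upper block of (10) with $a_{t+1}^1$ now controls $\dot\zeta$.

For this loss, $\hat p_{t+1}$ depends only on samples after step $t$, and $x_t$ only on samples before it. The densities are bounded, so each of the four conditions fails with probability tending uniformly to zero as $\theta\to0$.

*Case (d).* Here $A=\binom I0$, so (9) controls $Y_{t+1}$ and $Y_{t+2}$. Suppose that the least singular value of $Q_{t+1}=-\eta\nabla^3F_0(x_{t+1})[\hat p_{t+2}]$ exceeds $\theta$. The lower block of (10) at step $t+1$ then controls $X_{t+1}$, and the upper block at step $t$ controls $\dot v_t$.

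Condition on all samples outside steps $t$ and $t+1$. Because the noise is additive, $(x_{t+1},x_{t+2})$ has a uniformly bounded density on $\mathcal X^2$. The vector $\hat p_{t+2}$ is a function of $x_{t+2}$. The failure probability is therefore at most a constant times

$$\sup_{\|p\|=1}\operatorname{vol}\{x\in\mathcal X:\sigma_{\min}(\eta\nabla^3F_0(x)[p])\le\theta\}.$$

This tends to zero by the compactness argument used for $\omega$. The claim is proved.

*Constructing the subspaces.* By the claim and Markov's inequality, a large constant $c$ makes all but $\epsilon n+1$ steps regular with probability arbitrarily close to one. Let $\ell=\lceil1/\epsilon\rceil$. Define $V_\tau$ by the following linear conditions:

- $\dot v_t\in E_t$ at regular steps $t\ge\tau$, and $\dot v_t=0$ at all other steps;
- $X_t=Y_t=0$ at the times $t=\tau,\tau+\ell,\tau+2\ell,\dots$ below $T$.

The first condition leaves dimension at least $\nu(T-\tau-\epsilon n-1)$. The second removes at most $2d(\epsilon T+1)$.

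For $\dot v\in V_\tau$, each step either satisfies (12) or has $\dot v_t=0$. Iterating (11) and (12) over at most $\ell$ steps from the start of a block gives $\|\dot v_t\|\le c'\max_{s\ge\tau}\|o_s\|$, where $c'=c'(c,\ell)$. Thus

$$\|\dot v\|\le c'\sqrt T\,\|\Pi_\tau\mathbf D^{-1}\mathbf H\dot v\|,$$

and $c'\sqrt T\le K$ for large $n$. ∎

## Appendix E: Proof of Theorem 2

We prove the statement about pairs for workers 1 and 2. Fix a large integer $q$, and set

$$\epsilon=q^{-2},\qquad K=2^{\epsilon n},\qquad S=K^q=2^{n/q},\qquad\theta=K^{-1},\qquad\delta=2^{-n},\qquad N=mT.$$

*Localization.* Divide $\Xi$ into equal cubes of side $r\in[S^{-2}/2,\,S^{-2}]$. Replace the densities of $D_1$ and $D_2$ by their averages on these cubes. By Assumption 2, this changes the input law by $O(nr)=o(1)$ in total variation.

Condition on the samples of the other workers and on the cubes containing the samples of workers 1 and 2. We call the resulting set of arrays a *cell*. On a cell, $(u,v)$ is uniform on a product $U\times V$ of cubes of side $r$.

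With probability $1-o(1)$, the cell contains a typical array at which Lemma 3 holds for all $d$ coordinate vectors $e$. Fix such a base array. Choose $e$ so that $\|p_0\|\ge\|M_{T,0}\|/\sqrt d$ there. Since $p_0=M_{t,0}^\top p_t$, Lemma 1 gives

$$\|p_t\|\ge K^{-2}w_t/\sqrt d\ge K^{-3}w_t.\tag{13}$$

Freeze $\mathbf D$ at the base array, and let $\mathbf H_0$ be the mixed Hessian there. Since $r\le1/K$, Lemma 1 holds throughout the cell. Together with (13), it bounds the entries of $\mathbf D^{-1}\mathbf H$ and their first derivatives by $K^9$. Hence, on the cell,

$$\|\mathbf D^{-1}\mathbf H\|\le K^{10},\qquad\|\mathbf D^{-1}(\mathbf H-\mathbf H_0)\|\le K^{10}r.\tag{14}$$

*Choice of scales.* For $k=1,\dots,q-18$, define $\tau_k$ and $h_k$ by

$$T-\tau_k=\min\Big\{T,\Big\lfloor\frac{(q-18-k)n}{q\gamma}\Big\rfloor\Big\},\qquad h_k=r\,(SK^{13})^{-k}.$$

Then $w_{\tau_k}\ge\delta S^{k+18}$. Let $N_k=\dim V_{\tau_k}$, and let the columns of $O_k$ be an orthonormal basis of $V_{\tau_k}$. Scales with $N_k=0$ are omitted. Set

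$$Z_k=\{0,\dots,\lfloor S\rfloor\}^{N_k},\qquad\mathbf R_k=h_kO_k,\qquad\mathbf L_k=h_k^{-1}\big(\Pi_{\tau_k}\mathbf D^{-1}\mathbf H_0O_k\big)^{\dagger}\,\Pi_{\tau_k}\mathbf D^{-1}.$$

By Lemma 3, the pseudoinverse has norm at most $K$, and $\mathbf L_k\mathbf H_0\mathbf R_k=I$. Also, $\|z_k\|\le\sqrt NS$.

We now check the three conditions of (6). By (14), for $j>k$,

$$\|(\mathbf L_k\mathbf H\mathbf R_k-I)z_k\|\le K^{11}r\sqrt NS\le\sqrt NK^{-2},$$

$$\|\mathbf L_k\mathbf H\mathbf R_jz_j\|\le K^{11}\frac{h_j}{h_k}\sqrt NS\le\sqrt NK^{-2}.$$

These terms sum to at most $q\sqrt NK^{-2}\le\theta$, which is the first condition. The second follows from

$$\sum_j\|\mathbf R_jz_j\|\le q\sqrt N\,rK^{-13}\le\theta r/N.$$

For the third, use (13), $K^{13k}\le S^{13}$ and $r^{-2}\le4S^4$:

$$\delta\|\mathbf L_k\|_F\le\frac{\sqrt NK^4}{h_kS^{k+18}}\le\frac{\sqrt NK^4}{rS^5}\le\frac{4\sqrt NK^4r}S\le\frac{\theta^3r}N.$$

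*Counting.* Lemma 3 and a Riemann sum for (4) give

$$\log|Z|\ge\frac nq\sum_kN_k\ge\frac{\nu n}q\sum_k(T-\tau_k)-O(\epsilon n^2)\ge\nu\Lambda-O(n^2/q).$$

The last implied constant does not depend on $q$. Choose $q$ so that $\log|Z|\ge\nu\Lambda-\sigma n^2/2$.

On the cell, the other workers' messages are determined by earlier messages and shared randomness. The protocol is therefore a two-worker protocol with output $e^\top\hat x$. Stop it if workers 1 and 2 would exceed $C=\nu\Lambda-\sigma n^2$ bits; if $C<0$, there is nothing to prove. By Lemma 2, it succeeds within this budget with probability at most

$$21q/K+2\cdot2^{-\sigma n^2/4}=o(1).$$

Averaging over cells proves the statement about pairs.

If all workers together send at most $\frac W2(\nu\Lambda-\sigma n^2)$ bits, then the two who send the fewest send at most $\nu\Lambda-\sigma n^2$. A union bound over pairs gives the lower bound in (5). Theorem 1, with $\epsilon$ arbitrarily small, gives the upper bound. ∎

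## Appendix F: Proof of Theorem 3

It suffices to verify Assumption 3. Ridge regression with $B=1$ is case (c). For the other models, we use the fact that a real analytic function which is not identically zero vanishes only on a null set.

Fix $x$ and a unit vector $p$. Primes denote derivatives of $\varphi$ in its first argument. For ridge regression, evaluate at labels $y_j=1$. In both regression models we then have $\varphi'(0)\ne0$ and $\varphi''(0)\ne0$.

Up to the factor $1/B$, the columns of $A$ belonging to one feature vector $a$ have upper and lower blocks

$$A_+(a)=\partial_a\big[\varphi'(a^\top x)\,a\big],\qquad A_-(a)=\partial_a\big[\varphi''(a^\top x)(a^\top p)\,a\big].$$

They satisfy

$$A_+(0)=\varphi'(0)I,\qquad A_-(0)=0,\qquad A_-(sp)=s\,\varphi''(0)(I+pp^\top)+O(s^2).$$

For $B\ge2$, take $a_1=0$ and $a_2=sp$ with small $s\ne0$. The corresponding $2d\times2d$ submatrix of $A$ is block triangular and invertible. Its determinant is analytic in $\xi$, so (a) holds.

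For logistic regression with $B=1$, the same formulas show that neither $\det A_+$ nor $\det A_-$ vanishes identically. Thus (b) holds.

Finally, for $F_0(x)=\frac\mu2\|x\|^2+\sqrt{1+\|x\|^2}$, expansion at the origin gives

$$\nabla^3F_0(sp)[p]=-s(I+2pp^\top)+O(s^3).$$

This matrix is invertible for small $s\ne0$, so (d) holds. Theorem 2 and (4) now give the table. ∎
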